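\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bb}{\bar\beta}
\newcommand{\eps}{\varepsilon}

\title{Sharp $O(1/k^{8/9})$ Bound for Two-Time-Scale Stochastic Approximation with a Non-Smooth Inner Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Lipschitz contractive maps, two-time-scale stochastic approximation (SA) has mean square error $\OO(1/k)$. Chandak's proof averages the noise of the slower iteration, although the algorithm does no averaging. We ask whether the averaging can still be left out of the algorithm when the faster iteration is a stochastic subgradient method, and we show that it cannot. For a strongly convex, jointly Lipschitz inner objective with a Lipschitz minimizer, the worst-case error with stepsizes $\alpha_k\geq\beta_k$ has exact order $\alpha_k+(\beta_k^2/\alpha_k)^{4/5}$. The best rate is therefore $\Theta(1/k^{8/9})$, whereas the standard tracking argument gives $\OO(1/k^{2/3})$. This rate requires true time-scale separation, since stepsizes of the same order give only $\Theta(1/k^{4/5})$. The upper bound comes from a multi-scale estimate of the correlation between the faster iterate and its target. The lower bound uses a hinge loss in the plane, and the same loss rules out $\OO(1/k)$ even for i.i.d.\ noise. Adding one moving average to the algorithm restores the $\OO(1/k)$ rate.
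\end{abstract}

\section{Introduction}\label{sec:intro}
Two-time-scale stochastic approximation (SA) solves a pair of nested problems with a single loop \cite{Borkar}. A faster iterate $x_k$ follows the solution $x^*(y_k)$ of an inner problem, and a slower iterate $y_k$ is updated as if that solution were available. Bilevel optimization and actor-critic methods are typical examples \cite{Hong}.

The main difficulty in a finite-time analysis is that noise in the slower iteration keeps moving the target $x^*(y_k)$. Bounding this movement separately at each step leads to a mean square error of $\OO(1/k^{2/3})$ \cite{Doan,Hong}. Chandak \cite{Chandak} showed that this loss is an artifact of the analysis when the maps are Lipschitz and contractive. He subtracts a running average of the noise from $y_k$, shows that $x_k$ follows the target associated with the resulting smoother sequence, and obtains $\OO(1/k)$. He points out that the average appears only in the proof.

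Is there a natural problem for which the algorithm itself has to do the averaging? Replacing $y_k$ by a smoothed version is harmless in \cite{Chandak} because it changes the faster update very little. This is no longer so for a hinge or absolute value loss whose kinks move with $y$. We therefore keep the slower iteration of \cite{Chandak} and let the faster one be a projected stochastic subgradient method:
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=\Pi_\XX\big(x_k-\alpha_k(s_k+M_{k+1})\big),\qquad s_k\in\partial_x\Phi(x_k,y_k),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)-y_k+M'_{k+1}\big).
\end{aligned}
\end{equation}
The objective $\Phi$ is Lipschitz, and strongly convex in $x$. Its minimizer $x^*(y)$ is Lipschitz, the map $g(x^*(\cdot),\cdot)$ is a contraction with fixed point $y^*$, and $M_{k+1},M'_{k+1}$ are martingale differences.

Each iteration attains $\OO(1/k)$ in isolation: the first when $y$ is frozen, and the second when it is given $x^*(y_k)$. Any loss in the rate is thus caused by their interaction.

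\subsection{Main Contributions}
We determine the worst-case order of $\EE[\|x_k-x^*(y_k)\|^2+\|y_k-y^*\|^2]$ for \eqref{iter}.
\begin{enumerate}
\item \textbf{Upper bound:} The error is $\OO(\alpha_k+(\beta_k^2/\alpha_k)^{4/5})$, with constants that do not depend on the dimension (Theorem \ref{thm:upper}). For $\beta_k=\Theta(1/k)$ and $\alpha_k=\Theta(1/k^{8/9})$, this is $\OO(1/k^{8/9})$. The step-by-step argument of \cite{Doan,Hong} gives $\OO(\alpha_k+\beta_k^2/\alpha_k^2)$ for this class, which is at best $\OO(1/k^{2/3})$.

\item \textbf{Matching lower bound:} Both terms are necessary for every regular stepsize schedule, already with $x\in\RR^2$ and $y\in\RR^3$ (Theorem \ref{thm:lower}). So $8/9$ is the optimal exponent. Stepsizes of the same order, which give the best bound in \cite{Chandak}, have the strictly worse exponent $4/5$. Even if the noise is i.i.d., the exponent cannot exceed $12/13$.

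\item \textbf{Averaging in the algorithm:} If the subgradient is evaluated at a moving average of $y_k$, the $\OO(1/k)$ rate is recovered (Theorem \ref{thm:avg}).
\end{enumerate}

Our upper bound rests on the observation that convexity limits how fast $x_k$ can move. Up to lower-order terms, its displacement over $m$ steps grows like $m^{3/4}$, while that of the target grows like $m^{1/2}$. These exponents add up to more than one. The correlation between the two paths can therefore be estimated by repeated bisection, as in the construction of the Young integral.

\subsection{Outline and Notation}
Section \ref{sec:form} lists the assumptions and gives examples. Section \ref{sec:main} states the theorems, Section \ref{sec:outline} breaks the proofs into lemmas, and Section \ref{sec:conc} discusses open questions. Complete proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\XX$ for the Euclidean projection onto $\XX$, and $\|Z\|_{L^2}=(\EE\|Z\|^2)^{1/2}$.

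\subsection{Related Works}
\textbf{Lipschitz operators:}\quad The $\OO(1/k^{2/3})$ bound of \cite{Doan,Hong} was improved to $\OO(1/k)$ in \cite{ShenChen} for smooth $x^*(\cdot)$, and in \cite{DoanFast} by averaging the operator samples. Both requirements were removed in \cite{Huang} for a fixed horizon and in \cite{Chandak} for decreasing stepsizes. Recent work treats projections with Markov noise \cite{Singh} and constant stepsizes \cite{Lamouri}, again with a Lipschitz faster operator. None of these results covers \eqref{iter}, where the faster operator is discontinuous and $x^*(\cdot)$ need not be differentiable.

\textbf{Lower bounds:}\quad If $g$ depends non-linearly on the tracking error, the slower iterate can inherit an error of order $\alpha_k$ \cite{Han,Sarkar,Lamouri}. The term $\alpha_k$ in Theorem \ref{thm:lower} is this known effect, and we use the device of these papers to transfer the tracking error to $y_k$. That obstruction disappears when $\alpha_k=\Theta(1/k)$. Our second term has a different source and grows as $\alpha_k$ decreases.

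\textbf{Non-smooth and time-varying problems:}\quad Asymptotic convergence of two-time-scale recursions with set-valued maps is studied in \cite{Yaji}. Single-loop methods for non-smooth bilevel problems are analyzed in \cite{Suonpera} through contraction-type tracking inequalities. Bounds for stochastic gradient methods with a drifting minimizer, such as \cite{Cutler}, are stated in terms of the drift per step. We are not aware of a published rate better than $\OO(1/k^{2/3})$ for \eqref{iter}.

\textbf{Techniques:}\quad Comparing the subgradient method with one of its own earlier iterates is borrowed from the last-iterate analysis of \cite{Shamir}. The bisection argument goes back to Young \cite{Young} and is now known as sewing \cite{Gubinelli}. Our hard instance resembles Moreau's sweeping process \cite{Moreau}. It also uses the fact that tangential steps increase a radius deterministically, as in \cite{Kohn}.

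\section{Problem Formulation}\label{sec:form}
Let $\XX\subset\RR^{d_1}$ be compact and convex, and let $y_k\in\RR^{d_2}$. The iterates, the subgradients and the noise are adapted to a filtration $\{\FF_k\}$. The problem class has three parameters: $\lambda>0$, $\mu\in[0,1)$ and $L\geq1$. We begin with the inner objective.

\begin{assumption}\label{assu:Phi}
For every $y$, the function $\Phi(\cdot,y)$ is $\lambda$-strongly convex on $\XX$. For all $x_1,x_2\in\XX$ and $y_1,y_2\in\RR^{d_2}$,
$$|\Phi(x_1,y_1)-\Phi(x_2,y_2)|\leq L(\|x_1-x_2\|+\|y_1-y_2\|).$$
The subgradients used by the algorithm satisfy $\|s_k\|\leq L$.
\end{assumption}

Let $x^*(y)$ be the minimizer of $\Phi(\cdot,y)$ over $\XX$. The next property follows from the hypotheses of \cite{Chandak} (see Lemma 1 there). For non-smooth objectives it has to be assumed.

\begin{assumption}\label{assu:xstar}
The map $x^*(\cdot)$ is $L$-Lipschitz.
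\end{assumption}

The conditions on the slower iteration and on the noise are those of \cite{Chandak}, up to the normalization of constants.

\begin{assumption}\label{assu:g}
The map $g$ is $L$-Lipschitz in each argument, and $y\mapsto g(x^*(y),y)$ is a $\mu$-contraction. Its fixed point is denoted by $y^*$.
\end{assumption}

\begin{assumption}\label{assu:noise}
For all $k$, $\EE[M_{k+1}\mid\FF_k]=0$, $\EE[M'_{k+1}\mid\FF_k]=0$, and
$$\EE[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\FF_k]\leq L^2(1+\|y_k-y^*\|^2).$$
The points $x_0\in\XX$ and $y_0$ are deterministic, $\|y_0-y^*\|\leq L$, and $\XX$ has diameter at most $L$.
\end{assumption}

\subsection{Applications}
The following inner problems satisfy Assumptions \ref{assu:Phi} and \ref{assu:xstar}. In both, the subgradient is in general discontinuous in $x$ and in $y$.

\subsubsection{Penalties with a Moving Center}
Let $\Phi(x,y)=S(x)+\ell(x-P(y))$, where $S$ is smooth and strongly convex, $\ell$ is convex and Lipschitz, and $P$ is Lipschitz. Examples are an exact penalty for a constraint set that is shifted by the outer variable, and a local model tied to a shared one by an $\ell_1$ penalty. All unconstrained minimizers lie in a fixed ball, which we take as $\XX$. After the substitution $w=x-P(y)$, only the smooth part depends on $y$. Hence $x^*(\cdot)$ is Lipschitz.

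\subsubsection{Piecewise Linear Losses}
Let $\Phi(x,y)=\frac\lambda2\|x\|^2+\ell(Ax-By)$, where $\ell$ is a maximum of finitely many affine functions, and let $\XX$ be a ball containing all minimizers. This covers quantile regression and support vector machines whose targets or margins are tuned by the slower iteration. The minimizer is continuous and piecewise affine in $y$, and hence Lipschitz \cite{Robinson}.

\section{Main Results}\label{sec:main}
Our bounds are expressed through
$$\nu_k=\frac{\beta_k^2}{\alpha_k}\qquad\text{and}\qquad\eps_k^2=\alpha_k+\nu_k^{4/5}.$$
The quantity $\nu_k$ is the order of the variance that $y_k$ accumulates in $1/\alpha_k$ steps.

\subsection{Upper Bound}
\begin{assumption}\label{assu:step}
The stepsizes are $\alpha_k=\alpha/(k+K)^a$ and $\beta_k=\beta/(k+K)$, with $a\in(0,1]$, $\beta\geq2/(1-\mu)$ and $\beta_0\leq\alpha_0\leq1$. If $a=1$, then in addition $\beta/\alpha\leq C_1$.
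\end{assumption}
Here $C_1>0$ depends only on $\lambda,\mu,L$. It is chosen in Appendix \ref{app:thms}.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{assu:Phi}--\ref{assu:step}, there is a constant $C_2$, depending only on $\lambda,\mu,L$ and the stepsize parameters, such that for all $k\geq0$,
$$\EE\left[\|x_k-x^*(y_k)\|^2+\|y_k-y^*\|^2\right]\leq C_2\left(\alpha_k+\Big(\frac{\beta_k^2}{\alpha_k}\Big)^{4/5}\right).$$
\end{theorem}

The exponent of this bound is $\min\{a,\,4(2-a)/5\}$. It is largest at $a=8/9$, where it equals $8/9$, and it equals $4/5$ at $a=1$. By Assumption \ref{assu:xstar}, the same rate holds for $\EE\|x_k-x^*(y^*)\|^2$.

\subsection{Lower Bound}
The lower bound applies to a wider family of schedules, which contains those of Assumption \ref{assu:step}.

\begin{assumption}\label{assu:regular}
The sequences $\alpha_k$ and $\beta_k$ are non-increasing, $k\alpha_k$ and $k\beta_k$ are non-decreasing, $0<\beta_k\leq\alpha_k\leq1$, and $\alpha_k\to0$.
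\end{assumption}

\begin{theorem}\label{thm:lower}
Let $\lambda\leq1$, $\mu\in[0,1)$ and $L\geq30$, and let the stepsizes satisfy Assumption \ref{assu:regular}. There are constants $c_1,c_2>0$ such that the following hold for every sufficiently large $T$.
\begin{enumerate}[label=(\alph*)]
\item There is an instance satisfying Assumptions \ref{assu:Phi}--\ref{assu:noise}, with $d_1\leq2$ and $d_2\leq3$, for which
$$\EE\|y_T-y^*\|^2\geq c_1\big(\alpha_T+\nu_T^{4/5}\big)\geq\frac{c_2}{T^{8/9}}.$$
\item There is an instance satisfying Assumptions \ref{assu:Phi}--\ref{assu:noise}, with $d_1,d_2\leq2$ and i.i.d.\ noise $(M_k,M'_k)$, for which
$$\EE\|y_T-y^*\|^2\geq c_1\Big(\alpha_T+\frac{\nu_T^{6/7}}{(\log T)^{2/7}}\Big)\geq\frac{c_2}{T^{12/13}(\log T)^{2/13}}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
The instances depend on $T$, while $\lambda,\mu,L$ and the bounds on the dimensions do not. Part (a) shows that Theorem \ref{thm:upper} is the best possible guarantee for the class, up to a constant factor. Individual problems may converge faster. We do not claim that part (b) is sharp.
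\end{remark}

\subsection{Averaging in the Algorithm}
Suppose the algorithm also maintains a moving average of the slower iterate, and uses it in the faster update:
\begin{equation}\label{iter-avg}
z_0=y_0,\qquad z_{k+1}=z_k+\alpha_k(y_k-z_k),\qquad s_k\in\partial_x\Phi(x_k,z_k).
\end{equation}
The rest of \eqref{iter} is unchanged. The sequence $z_k$ plays the role of the auxiliary iterate of \cite{Chandak}, but it can be computed from the observations.

\begin{theorem}\label{thm:avg}
Under Assumptions \ref{assu:Phi}--\ref{assu:step}, there is a constant $C_3$, with the same dependencies as $C_2$, such that the modified algorithm satisfies
$$\EE\left[\|x_k-x^*(y_k)\|^2+\|y_k-y^*\|^2\right]\leq C_3\alpha_k\qquad\text{for all }k\geq0.$$
In particular, the error is $\OO(1/k)$ when $a=1$.
\end{theorem}

\section{Proof Outline}\label{sec:outline}
The lemmas below are proved in Appendix \ref{app:lemmas}, and the theorems are deduced in Appendix \ref{app:thms}.

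\subsection{Upper Bound}
In this subsection Assumptions \ref{assu:Phi}--\ref{assu:step} are in force. The letter $C$ denotes a constant that depends only on $\lambda,\mu,L$ and may change from line to line. A time is called \emph{large} if it exceeds a threshold that depends only on these parameters and the stepsizes.

Let $\mu'=1-\mu$ and $u_k=x^*(y_k)$. The gap $\Psi(x,y)=\Phi(x,y)-\min_\XX\Phi(\cdot,y)$ is $2L$-Lipschitz in $y$. Define
$$E_k=\EE\|x_k-u_k\|^2,\qquad V_k=\EE\|y_k-y^*\|^2,\qquad D_k=\EE\,\Psi(x_k,y_k).$$
By Assumption \ref{assu:Phi},
\begin{equation}\label{gap}
\tfrac\lambda2E_k\leq D_k\leq L\sqrt{E_k}.
\end{equation}
The first lemma is standard. It reduces the problem to bounding $E_k$.

\begin{lemma}\label{lem:slow}
For all large $k$, we have $V_k\leq C$ and
$$V_{k+1}\leq\left(1-\tfrac32\mu'\beta_k\right)V_k+C\beta_kE_k+C\beta_k^2.$$
\end{lemma}

We bound the tracking error by strong induction. Fix a large time $T$ and write $\ba=\alpha_T$, $\bb=\beta_T$, $\gamma=\bb/\ba$ and $\eps=\eps_T\leq1$. For $\tau\geq1$, define a window length and a block length by
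$$N=\lceil\tau/\ba\rceil,\qquad n=\lceil\sqrt\eps/\ba\rceil.$$
Lemmas \ref{lem:move}--\ref{lem:window} assume that, for some $A\geq1$,
\begin{equation}\label{hyp}
N\leq T/2\qquad\text{and}\qquad E_k+V_k\leq A\eps^2\quad\text{for }T-N\leq k<T.
\end{equation}
Their constants do not depend on $\tau$ or $A$. Put
$$b=\bb\big(1+\eps\sqrt{An}\big),\qquad h_k=\sqrt{D_k+\ba}.$$
By a \emph{block} we mean an interval $[j,t]\subset[T-N,T]$ with integer endpoints and $1\leq t-j\leq2n$.

\begin{lemma}\label{lem:move}
For every block $[j,t]$ of length $m$,
$$\|y_t-y_j\|_{L^2}+\|u_t-u_j\|_{L^2}\leq Cb\sqrt m,\qquad
\|x_t-x_j\|_{L^2}\leq C\sqrt{\ba}\,\big(h_j\sqrt m+\sqrt b\,m^{3/4}\big).$$
\end{lemma}

The motion of the target enters the evolution of $E_k$ through the correlation
$$I(j,t)=\sum_{k=j}^{t-1}\EE\langle x_{k+1}-x_j,\,u_{k+1}-u_k\rangle.$$
Since $x^*(\cdot)$ is only Lipschitz, the conditional mean of $u_{k+1}-u_k$ can be of order $\beta_k$. We therefore cannot rely on a martingale cancellation, and use bisection instead.

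\begin{lemma}\label{lem:sew}
For every block $[j,t]$ of length $m$,
$$|I(j,t)|\leq Cb\sqrt{\ba}\,\Big(mh_j+\log m\sum_{k=j}^{t-1}h_k+\sqrt b\,m^{5/4}\Big).$$
\end{lemma}

The logarithm multiplies only a term that the descent of the subgradient method can absorb. This is why no logarithm appears in Theorem \ref{thm:upper}. Summing over well-chosen blocks gives the induction step.

\begin{lemma}\label{lem:window}
\begin{enumerate}[label=(\alph*)]
\item For $T-N\leq j<T$,
$$E_T+\ba\sum_{k=j}^{T-1}D_k\leq E_j+C\tau\big(\sqrt A+\gamma A\big)\eps^2.$$
\item $E_T\leq C\big(1/\tau+\tau/\sqrt A+\tau\gamma\big)A\eps^2$.
\end{enumerate}
\end{lemma}

\textbf{Intuition behind the Exponent:}\quad The following calculation is informal. Suppose the tracking error has size $R$. By Lemma \ref{lem:move}, the faster iterate needs about $n$ steps to travel a distance $R$, where $\ba\bb n^{3/2}=R^2$. In that time the target moves by $\bb\sqrt n$, which can add $R\bb\sqrt n$ to the squared error. Strong convexity removes $n\ba R^2$. Equating the two and eliminating $n$ gives $R^2=(\bb^2/\ba)^{4/5}$.

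\subsection{Lower Bound}
The hard instance is a support vector machine with one data point, whose direction is set by the slower iterate. Let $0<R\leq1$, $0<r\leq R/10$ and $\sigma=r/R$. Write $w(\varphi)=(\cos\varphi,\sin\varphi)$, and take
\begin{equation}\label{hinge}
\XX=\{x\in\RR^2:\|x\|\leq2R\},\qquad
\Phi(x,y)=\tfrac12\|x\|^2+\sigma\max\{0,\,r-\langle w(\varphi(y)),x\rangle\}.
\end{equation}
Since $r\leq\sigma$, the minimizer is $x^*(y)=r\,w(\varphi(y))$. If $\varphi(\cdot)$ is $(4\pi/r)$-Lipschitz, then $x^*(\cdot)$ is $4\pi$-Lipschitz and $\Phi$ is $8\pi$-Lipschitz in $y$. So Assumptions \ref{assu:Phi} and \ref{assu:xstar} hold with $\lambda=1$ and $L=30$.

Without noise, the faster iteration driven by angles $\varphi_k$ is
\begin{equation}\label{push}
\xi_{k+1}=\Pi_\XX\Big((1-\alpha_k)\xi_k+\alpha_k\sigma\,\mathbf 1\{\langle w(\varphi_k),\xi_k\rangle<r\}\,w(\varphi_k)\Big).
\end{equation}
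The kink of $\Phi$ is a line tangent to the circle of radius $r$. When this line turns slowly, it sweeps the iterate along and pushes it outward, although the minimizer stays on the small circle.

\begin{lemma}\label{lem:ratchet}
Let $\ba\leq R$, $N\ba\leq1/32$, and $\ba\leq\alpha_k\leq2\ba$ for $m\leq k<m+N$. Let $\varphi_m,\dots,\varphi_{m+N}$ be real numbers such that
\begin{enumerate}[label=(\roman*)]
\item $|\varphi_k-\varphi_j|\leq\big(\ba\sigma(k-j)+r\big)/(8R)$ for all $j\leq k$;
\item there are at least $8R/r$ non-overlapping time intervals $[j,k]$ with $|\varphi_k-\varphi_j|\geq2\pi$.
\end{enumerate}
If $\xi_m=R\,w(\varphi_m)$, then the solution of \eqref{push} satisfies $\|\xi_{m+N}\|\geq3R/2$.
\end{lemma}

It remains to generate such angles from the slower iteration. Under Assumption \ref{assu:regular}, fix $T$ and write $\ba=\alpha_T$, $\bb=\beta_T$ and $\nu=\nu_T$. Let $p_0=\mathbb P(|Z|\geq2\sqrt2\pi)$ for a standard Gaussian $Z$. Set
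$$\theta=\min\Big\{\frac1{32},\frac{\beta_1}8\Big\},\qquad N=\Big\lfloor\frac\theta{\ba}\Big\rfloor,\qquad\kappa=\frac{p_0\theta}{256},\qquad r=\frac{\kappa\nu}R.$$
For the two parts of Theorem \ref{thm:lower}, choose $R$ by
\begin{equation}\label{R}
\text{(a)}\quad R^5=\frac{\kappa^3\nu^2}{56},\qquad\qquad\text{(b)}\quad R^7=\frac{\kappa^4\nu^3}{768\log(1/\nu)}.
\end{equation}
The angle will be a function of a component $v_k$ of the slower iterate, with $v_0=0$ and
\begin{equation}\label{v}
v_{k+1}=(1-\beta_k)v_k+\beta_k\zeta_{k+1}.
\end{equation}

\begin{lemma}\label{lem:angles}
Suppose $\ba\leq R^2$, and let $T/2\leq m\leq T-N$. In each case below there are a $(4\pi/r)$-Lipschitz function $\varphi$ and angles $\varphi_k\equiv\varphi(v_k)\pmod{2\pi}$ that satisfy (i) and (ii) with probability $1-o(1)$ as $T\to\infty$, uniformly in $m$. The function $\varphi$ and the noise do not depend on $m$.
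\begin{enumerate}[label=(\alph*)]
\item $R$ is given by \eqref{R}(a), $v_k\in\RR^2$, and $\zeta_k$ is a suitable martingale difference sequence with $\EE[\|\zeta_{k+1}\|^2\mid\FF_k]\leq8$.
\item $R$ is given by \eqref{R}(b), $v_k\in\RR$, the $\zeta_k$ are i.i.d.\ standard Gaussian, and $\EE v_m^2=\OO(R^2)$ uniformly in $m$.
\end{enumerate}
\end{lemma}

In case (a) the angle turns in one direction at a bounded speed, although it is driven by a martingale. In case (b) it diffuses. Condition (i) is then harder to meet, and the resulting bound is weaker.

\section{Conclusion and Future Directions}\label{sec:conc}
With a subgradient method in the faster time-scale, noise in the slower iteration has a real cost. The optimal worst-case rate of the plain algorithm is $\Theta(1/k^{8/9})$, and attaining it requires truly separated stepsizes. A moving average of the slower iterate removes this cost.

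Two questions remain open. For i.i.d.\ noise, our results place the optimal exponent between $8/9$ and $12/13$. The one-directional rotation in Lemma \ref{lem:angles}(a) uses state-dependent noise, so the larger value may be correct for Gaussian noise. It would also be useful to know how the rate depends on the number of pieces when $x^*(\cdot)$ is piecewise affine.

\appendix
\section{Proofs from Section \ref{sec:outline}}\label{app:lemmas}

\subsection{Proof for Lemma \ref{lem:slow}}
By Assumption \ref{assu:g},
$$\|y_k+\beta_k(g(x_k,y_k)-y_k)-y^*\|\leq(1-\mu'\beta_k)\|y_k-y^*\|+L\beta_k\|x_k-u_k\|.$$
Square this using $(p+q)^2\leq(1+\eta)p^2+(1+1/\eta)q^2$ with $\eta=\mu'\beta_k/4$. Adding the variance of the noise gives
$$V_{k+1}\leq\big(1-\tfrac74\mu'\beta_k+C\beta_k^2\big)V_k+C\beta_kE_k+L^2\beta_k^2\qquad\text{for all }k.$$
For large $k$, this implies the stated recursion. Since $E_k\leq L^2$, it also bounds $V_k$ on any finite time interval, uniformly over the class. As $\sum_k\beta_k=\infty$, we obtain $V_k\leq C$ for large $k$. \qed

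\subsection{Proof for Lemma \ref{lem:move}}
On the window $[T-N,T]\subset[T/2,T]$, we have $\ba\leq\alpha_k\leq2\ba$ and $\beta_k\leq2\bb$. By Lemma \ref{lem:slow}, both noise terms have second moment at most $C$ there. Moreover,
$$\|g(x_k,y_k)-y_k\|\leq L\|x_k-u_k\|+2\|y_k-y^*\|.$$
Orthogonality of martingale differences, together with \eqref{hyp} and $m\leq2n$, gives
$$\|y_t-y_j\|_{L^2}\leq C\bb\sqrt m+C\bb m\sqrt A\,\eps\leq Cb\sqrt m.$$
The bound for $u_t-u_j$ follows from Assumption \ref{assu:xstar}.

Let $p\in\XX$ be $\FF_k$-measurable. The projection is non-expansive, and $\langle s_k,x_k-p\rangle\geq\Psi(x_k,y_k)-\Psi(p,y_k)$. Hence
\begin{equation}\label{basic}
\EE\|x_{k+1}-p\|^2\leq\EE\|x_k-p\|^2-2\alpha_kD_k+2\alpha_k\EE\,\Psi(p,y_k)+C\alpha_k^2.
\end{equation}
Take $p=x_j$. For $j\leq k<t$, we have $\EE\,\Psi(x_j,y_k)\leq D_j+2L\|y_k-y_j\|_{L^2}\leq D_j+Cb\sqrt m$. Summing \eqref{basic} and dropping the terms $-2\alpha_kD_k$ gives
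$$\EE\|x_t-x_j\|^2\leq C\ba m\big(D_j+\ba+b\sqrt m\big).$$
Taking square roots finishes the proof. \qed

\subsection{Proof for Lemma \ref{lem:sew}}
For $j<l<t$, the definition of $I$ gives
\begin{equation}\label{chen}
I(j,t)=I(j,l)+I(l,t)+\EE\langle x_l-x_j,\,u_t-u_l\rangle.
\end{equation}
By Cauchy--Schwarz and Lemma \ref{lem:move}, the last term is at most $\Gamma(mh_j+\sqrt b\,m^{5/4})$ in absolute value, where $\Gamma=Cb\sqrt{\ba}$. When $m=1$, the same bound holds for $I(j,t)$ itself. We show by induction on $m$ that
\begin{equation}\label{sew-claim}
|I(j,t)|\leq\Gamma\big(4mh_j+32\,S\log m+15\sqrt b\,m^{5/4}\big),\qquad S=\sum_{k=j}^{t-1}h_k.
\end{equation}

The case $m=1$ has just been checked. For $m\geq2$, there are at least $\lfloor m/2\rfloor\geq m/3$ integers $l$ with $m/4\leq l-j\leq3m/4$. Choose one that minimizes the deterministic number $h_l$. Then $mh_l\leq3S$, and both subintervals have length at most $3m/4$. By \eqref{chen} and the induction hypothesis,
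\begin{align*}
|I(j,t)|/\Gamma&\leq3mh_j+3mh_l+32\,S\log(3m/4)+15(3/4)^{1/4}\sqrt b\,m^{5/4}+mh_j+\sqrt b\,m^{5/4}\\
&\leq4mh_j+\big(9-32\log(4/3)+32\log m\big)S+\big(15(3/4)^{1/4}+1\big)\sqrt b\,m^{5/4}.
\end{align*}
Since $32\log(4/3)>9$ and $15(3/4)^{1/4}<14$, this proves \eqref{sew-claim}. \qed

\subsection{Proof for Lemma \ref{lem:window}}
\subsubsection{One Block}
Taking $p=u_k$ in \eqref{basic} gives $\EE\|x_{k+1}-u_k\|^2\leq E_k-2\ba D_k+C\ba^2$. We also have the identity
$$\|x_{k+1}-u_{k+1}\|^2=\|x_{k+1}-u_k\|^2-2\langle x_{k+1},u_{k+1}-u_k\rangle+\|u_{k+1}\|^2-\|u_k\|^2.$$
Sum over a block $[l,t]$ and write $x_{k+1}=x_l+(x_{k+1}-x_l)$ in the inner product. This yields
\begin{align}
E_t+2\ba\sum_{k=l}^{t-1}D_k
&\leq E_l+C\ba^2n-2\EE\langle x_l-u_l,u_t-u_l\rangle+\EE\|u_t-u_l\|^2-2I(l,t)\nonumber\\
&\leq E_l+C\big(\ba^2n+b\eps\sqrt{An}+b^2n\big)+2|I(l,t)|.\label{block}
\end{align}
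The second inequality uses \eqref{hyp} and Lemma \ref{lem:move}.

\subsubsection{Choice of the Blocks}
Set $t_0=j$. If $T-t_q>2n$, let $t_{q+1}$ minimize $h_k$ over $t_q+n\leq k<t_q+2n$. Otherwise set $t_{q+1}=T$ and stop. This produces at most $N/n+1\leq2N/n$ blocks.

The ranges over which we minimize are disjoint subsets of $[j,T)$. Hence the sum of $nh_{t_q}$ over all left endpoints other than $t_0$ is at most $\sum_{k=j}^{T-1}h_k$. Summing \eqref{block} and applying Lemma \ref{lem:sew},
\begin{align*}
E_T+2\ba\sum_{k=j}^{T-1}D_k\leq E_j&+CN\Big(\ba^2+b\eps\sqrt{A/n}+b^2+b^{3/2}\ba^{1/2}n^{1/4}\Big)\\
&+Cb\sqrt{\ba}\,\Big(nh_j+\log(2n)\sum_{k=j}^{T-1}h_k\Big).
\end{align*}
By the AM--GM inequality, $Cb\sqrt{\ba}\log(2n)\,h_k\leq\ba(D_k+\ba)+C^2b^2\log^2(2n)$. Write $\hat b=b/\sqrt{\ba}$ and $\hat n=\ba n$. Since $N\ba\leq2\tau$, we get
\begin{equation}\label{five}
E_T+\ba\sum_{k=j}^{T-1}D_k\leq E_j+C\tau\Big(\ba+\hat b\,\eps\sqrt{A/\hat n}+\hat b^2\log^2(2n)+\hat b^{3/2}\hat n^{1/4}\Big)+C\hat b\,\hat n\,h_j.
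\end{equation}

\subsubsection{Size of the Error Terms}
Let $B=1+\gamma\sqrt A$, so that $1\leq B\leq2\sqrt A$. The definition of $\eps$ gives $\ba\leq\eps^2$ and $\nu_T\leq\eps^{5/2}$. Consequently
$$\sqrt\eps\leq\hat n\leq2\sqrt\eps,\qquad\hat b=\sqrt{\nu_T}+\gamma\eps\sqrt{A\hat n}\leq2B\eps^{5/4}.$$
By \eqref{gap}, $h_j\leq CA^{1/4}\sqrt\eps$. Since $\eps$ decays polynomially in $T$ and $n\leq N\leq T/2$, we have $\sqrt\eps\log^2(2n)\leq1$ for large $T$. Therefore
\begin{align*}
\hat b\,\eps\sqrt{A/\hat n}&\leq2B\sqrt A\,\eps^2,&\hat b^2\log^2(2n)&\leq4B^2\eps^2,\\
\hat b^{3/2}\hat n^{1/4}&\leq CB^{3/2}\eps^2,&\hat b\,\hat n\,h_j&\leq CBA^{1/4}\eps^{9/4}.
\end{align*}
Each of these, and also $\ba$, is at most $CB\sqrt A\,\eps^2=C(\sqrt A+\gamma A)\eps^2$. Substituting in \eqref{five} proves part (a).

For part (b), apply part (a) with $j=T-N$. Since $N\ba\geq\tau$, some time $j'$ in $[T-N,T)$ satisfies
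$$D_{j'}\leq\big(A/\tau+C\sqrt A+C\gamma A\big)\eps^2.$$
By \eqref{gap}, $E_{j'}\leq2D_{j'}/\lambda$. Applying part (a) again with $j=j'$ gives part (b). \qed

\subsection{Proof for Lemma \ref{lem:ratchet}}
Call step $k$ a \emph{push} if the indicator in \eqref{push} equals one. Let $\psi_k$ be the argument of $\xi_k$, lifted to $\RR$ starting from $\psi_m=\varphi_m$, and let $\delta_k=\varphi_k-\psi_k$. Only pushes change $\psi_k$. Note that $\ba\sigma\leq r$.

\subsubsection{The Iterate Keeps Up with the Kink}
We show by induction that
\begin{equation}\label{angle}
|\delta_k|\leq\frac\pi2-\frac r{4R}\qquad\text{for }m\leq k\leq m+N.
\end{equation}
This holds for $k=m$. Suppose it holds at all times $i<k$. At these times $\langle w(\varphi_i),\xi_i\rangle\geq0$, so $\|\xi_{i+1}\|\geq(1-\alpha_i)\|\xi_i\|$. The stepsizes in the window sum to at most $1/16$, and hence
\begin{equation}\label{radius}
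(1-\alpha_i)\|\xi_i\|\geq15R/16.
\end{equation}

If $i$ is not a push, then $\cos\delta_i\geq r/(2R)$, so $|\delta_i|\leq\pi/2-r/(2R)$. If $i$ is a push, then $0\leq\cos\delta_i<r/\|\xi_i\|<0.11$, so $|\delta_i|>1$. In that case $\psi_{i+1}=\psi_i+\operatorname{sign}(\delta_i)\chi_i$, where
\begin{equation}\label{chi}
\chi_i=\arctan\frac{\alpha_i\sigma|\sin\delta_i|}{(1-\alpha_i)\|\xi_i\|+\alpha_i\sigma\cos\delta_i}\in\Big[\frac{\ba\sigma}{4R},\,\frac{3\ba\sigma}R\Big].
\end{equation}
Here we used that the denominator lies in $[15R/16,\,2.1R]$ and that $\ba\sigma/R\leq1/10$. By (i) and \eqref{chi}, we always have $|\delta_{i+1}-\delta_i|\leq4r/R<1$.

Let $j<k$ be the last step that is not a push. It exists because step $m$ is not a push. The numbers $\delta_{j+1},\dots,\delta_k$ all have the same sign. Therefore
$$|\delta_k|\leq\frac\pi2-\frac r{2R}+\frac{\ba\sigma(k-j)+r}{8R}-(k-j-1)\frac{\ba\sigma}{4R}\leq\frac\pi2-\frac r{2R}+\frac{\ba\sigma+r}{8R}\leq\frac\pi2-\frac r{4R}.$$
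This proves \eqref{angle}.

\subsubsection{Every Push Moves the Iterate Outward}
By \eqref{angle} and \eqref{radius},
$$(1-\alpha_i)\langle w(\varphi_i),\xi_i\rangle\geq\frac{15R}{16}\sin\frac r{4R}\geq\frac r8.$$
So each push adds at least $\ba\sigma r/4$ to the squared norm before projection.

On each interval in (ii), $\psi$ changes by at least $\pi$, because of \eqref{angle}. By \eqref{chi}, the number $P$ of pushes then satisfies $3\ba\sigma P/R\geq8\pi R/r$. Hence the pushes add at least $2R^2$ in total. The factors $1-\alpha_i$ remove at most $\sum_i2\alpha_i(2R)^2\leq R^2/2$ in total.

If the projection is never active, then $\|\xi_{m+N}\|^2\geq R^2+2R^2-R^2/2$. If it is active at some step, then $\|\xi_{m+N}\|^2\geq4R^2-R^2/2$. In both cases $\|\xi_{m+N}\|\geq3R/2$. \qed

\subsection{Proof for Lemma \ref{lem:angles}}
By Assumption \ref{assu:regular}, $\bb\leq\beta_k\leq2\bb$ on $[T/2,T]$, and $\nu\leq\bb\leq\ba\to0$. For both choices in \eqref{R},
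\begin{equation}\label{small}
R\to0,\qquad\frac rR=\frac{\kappa\nu}{R^2}\to0,\qquad\frac{r^2}{\bb}\leq\frac{r^2}\nu=\frac{\kappa r}R\to0,\qquad\frac{\bb^2}{r^2}\leq\frac{R^4}{\kappa^2\nu}\to0.
\end{equation}
The last inequality uses $\bb^2=\ba\nu\leq R^2\nu$. For large $T$, we also have
\begin{equation}\label{Q}
Q\coloneqq\frac{N\bb^2}{r^2}\geq\frac{\theta\nu}{2r^2}=\frac{128R}{p_0r}\to\infty.
\end{equation}

\subsubsection{(a) Martingale Noise}
Let $\rho(v)$ be the distance from $v$ to the lattice $4r\mathbb Z^2$, and define
$$\varphi(v)=2\pi\min\{\rho(v)^2/r^2,\,1\}.$$
This function is $(4\pi/r)$-Lipschitz. Take $\zeta_{k+1}=0$ unless $T/2\leq k<T$. For $k$ in this range, put $v'=(1-\beta_k)v_k$ and draw $v_{k+1}$ as follows.
\begin{itemize}
\item If $\rho(v')<r$, make a \emph{tangential step}. Add to $v'$ a vector of length $\bb$, with a uniformly random sign, orthogonal to the segment from $v'$ to the nearest lattice point. Since $\bb\leq r$, this gives $\rho(v_{k+1})^2=\rho(v')^2+\bb^2$.
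\item If $\rho(v')\geq r$, toss a fresh coin with success probability $\bb^2/r^2$. On failure, set $v_{k+1}=v'$. On success, \emph{round} each coordinate of $v'$ at random, without bias, to one of the two adjacent multiples of $4r$.
\end{itemize}
In both cases $v_{k+1}-v'$ has conditional mean zero and conditional second moment at most $8\bb^2$. So $\zeta_{k+1}=(v_{k+1}-v')/\beta_k$ has the required properties.

By induction, $\EE\|v_k\|^2\leq8\bb$. The process $\|v_k\|^2+8\bb^2(m+N-k)$ is a non-negative supermartingale on $[m,m+N]$, with initial mean at most $9\bb$. By the maximal inequality, the event
$$\mathcal G=\Big\{\max_{m\leq k\leq m+N}\|v_k\|\leq\frac{\bb}{100r}\Big\}$$
has probability $1-\OO(r^2/\bb)=1-o(1)$. On $\mathcal G$, we have $\|v'-v_k\|\leq\bb^2/(50r)$ at every step of the window.

\textbf{Condition (i):}\quad Let $J_k$ be the number of roundings in $[m,k)$, and set $\varphi_k=\varphi(v_k)+2\pi J_k$. A rounding changes $\varphi(\cdot)$ from $2\pi$ to $0$ and increases $J_k$ by one, so it contributes nothing to $\varphi_{k+1}-\varphi_k$. Hence, on $\mathcal G$,
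$$|\varphi_{k+1}-\varphi_k|\leq\Big(2\pi+\frac{4\pi}{50}\Big)\frac{\bb^2}{r^2}\leq\frac{7\bb^2}{r^2}=\frac{\ba\sigma}{8R}.$$
The equality is \eqref{R}(a).

\textbf{Condition (ii):}\quad Let $J=J_{m+N}$, and let $N'$ be the number of tangential steps in the window. The function $\min\{\rho^2/r^2,2\}$ takes values in $[0,2]$ and is $(3/r)$-Lipschitz. It increases by $\bb^2/r^2$ at a tangential step and decreases by at most $2$ at a rounding. On $\mathcal G$, the move from $v_k$ to $v'$ changes it by at most $0.06\,\bb^2/r^2$. Therefore
$$(N'-0.06N)\,\bb^2/r^2\leq2J+2.$$

If $\mathcal G$ holds and $J\leq Q/8$, it follows that $N'\leq N/2$ for large $T$. Then at least $N/2$ coins are tossed, and the first $\lceil N/2\rceil$ of them give at most $Q/8$ successes. The number of successes among that many independent coins is binomial with mean at least $Q/2$. By Chebyshev's inequality, this event has probability $\OO(1/Q)$.

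Thus $J>Q/8$ with probability $1-o(1)$. Between the times immediately following two consecutive roundings, $\varphi_k$ increases by exactly $2\pi$. By \eqref{Q}, there are at least $Q/8-1\geq8R/r$ such intervals.

\subsubsection{(b) Gaussian Noise}
Take $\varphi(v)=v/r$ and $\varphi_k=v_k/r$. Then
$$\varphi_k-\varphi_j=\frac1r\sum_{i=j}^{k-1}\beta_i\zeta_{i+1}-\frac1r\sum_{i=j}^{k-1}\beta_iv_i.$$

\textbf{Condition (i):}\quad The process $v_k^2+4\bb^2(m+N-k)$ is a non-negative supermartingale on the window, with initial mean $\OO(R^2)$. So $\max_k|v_k|\leq r^2/(32R^2)$, except with probability $\OO(R^6/r^4)=\OO(\nu^{2/7})$. On this event the second term is at most $\ba\sigma(k-j)/(16R)$ in absolute value.

For each pair $j<k$, the Gaussian tail bound shows that, with probability at least $1-2\nu^3$, the absolute value of the first term is at most
$$\frac{\bb}r\sqrt{24(k-j)\log(1/\nu)}=\frac{\sqrt{2\ba\sigma(k-j)r}}{8R}\leq\frac{\ba\sigma(k-j)/2+r}{8R}.$$
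The equality is \eqref{R}(b). There are at most $N^2\leq\nu^{-2}$ pairs, so (i) holds with probability $1-o(1)$.

\textbf{Condition (ii):}\quad For large $T$, the window contains at least $Q/2$ consecutive intervals of length $l=\lceil r^2/\bb^2\rceil$. By \eqref{small}, $l\bb\to0$. Given the past, the increment of $\varphi_k$ over such an interval is Gaussian with variance at least $l\bb^2(1-4l\bb)/r^2\geq1/2$. Whatever its mean, its absolute value is at least $2\pi$ with conditional probability at least $p_0$.

The number of intervals on which this happens stochastically dominates a binomial variable with mean at least $p_0Q/2$. It is therefore at least $p_0Q/4\geq8R/r$ with probability $1-o(1)$. \qed

\section{Proofs for Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:avg}}\label{app:thms}

\subsection{Proof for Theorem \ref{thm:upper}}
We prove by strong induction that
\begin{equation}\label{ind}
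E_k\leq A_0\eps_k^2\qquad\text{and}\qquad V_k\leq C_*A_0\eps_k^2,
\end{equation}
where $A_0\geq1$, and $C_*$ depends only on $\lambda,\mu,L$. The sequence $\eps_k^2$ is a sum of two power laws in $k+K$ with exponents at most $2$. Since $\mu'\beta\geq2$, this gives
$$\eps_{k+1}^2\geq(1-\mu'\beta_k)\eps_k^2,\qquad\text{and}\qquad\eps_k^2\leq4\eps_T^2\quad\text{for }k\geq T/2.$$

Suppose \eqref{ind} holds for all $k<T$, where $T$ is large. Apply Lemma \ref{lem:slow} with $k=T-1$, and use $\beta_k\leq\eps_k^2$. If $C_*$ is a sufficiently large constant, then
$$V_T\leq\big(1-\tfrac32\mu'\beta_k\big)C_*A_0\eps_k^2+C\beta_kA_0\eps_k^2\leq(1-\mu'\beta_k)C_*A_0\eps_k^2\leq C_*A_0\eps_T^2.$$

Next we bound $E_T$. For $T\geq K$, we have $\ba\geq1/(\gamma T)$. So $N\leq T/2$ whenever $\tau\gamma\leq1/4$ and $T\geq4$. Then \eqref{hyp} holds with $A=4(1+C_*)A_0$, and Lemma \ref{lem:window}(b) gives
$$E_T\leq C'\Big(\frac1\tau+\frac\tau{\sqrt{A_0}}+\tau\gamma\Big)A_0\eps_T^2,$$
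where $C'\geq1$ depends only on $\lambda,\mu,L$. Choose
$$\tau=3C',\qquad C_1\leq\frac1{4C'\tau},\qquad A_0\geq(3C'\tau)^2.$$
We have $\gamma\leq C_1$ by assumption if $a=1$, and for all large $T$ if $a<1$. Hence $E_T\leq A_0\eps_T^2$.

The induction step is thus valid beyond a time $T_0$ that does not depend on $A_0$. For $k\leq T_0$, both $E_k$ and $V_k$ are bounded uniformly over the class. Increasing $A_0$ makes \eqref{ind} hold at these times as well. The theorem follows with $C_2=(1+C_*)A_0$. \qed

\subsection{Proof for Theorem \ref{thm:lower}}
We use the notation introduced before Lemma \ref{lem:angles}. Let $c>0$ denote constants that do not depend on $T$. Put $H=\lfloor\theta/\bb\rfloor$. Since $\bb\geq\beta_1/T$, we have $N\leq H\leq T/8$. Also $\ba\leq\alpha_k\leq2\ba$ on $[T/2,T]$.

\subsubsection{From the Tracking Error to the Slower Iterate}
In every instance we take $y=(v,\hat y)$ with $\hat y\in\RR$, an objective $\Phi$ that does not depend on $\hat y$, and
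$$g(x,y)=\big(0,\ \|x-x^*(y)\|\big).$$
The reduced map is identically zero, so Assumption \ref{assu:g} holds with $y^*=0$. The component $v_k$ follows \eqref{v}. We put no noise on $\hat y$, and start from $x_0=0$ and $y_0=0$.

With $e_k=\|x_k-x^*(y_k)\|$, we have
$$\hat y_T=\sum_{k<T}\beta_ke_k\prod_{i=k+1}^{T-1}(1-\beta_i)\geq\frac{\bb}2\sum_{k=T-2H}^{T-1}e_k\geq\frac{\bb}4\sum_{m=T-2H}^{T-H-1}(e_m+e_{m+N}).$$
Since $\bb H\to\theta$, Jensen's inequality gives
\begin{equation}\label{readout}
\EE\|y_T-y^*\|^2\geq c\min_{T-2H\leq m<T-H}\big(\EE[e_m+e_{m+N}]\big)^2.
\end{equation}
We now show that the error is at least $c(\ba+R^2)$, for either choice of $R$ in \eqref{R}.

\subsubsection{The Case $\ba>R^2$}
Omit $v$, and take $\XX=[-1,1]$, $\Phi(x,y)=x^2/2$ and i.i.d.\ uniform signs $M_k$. The projection is never active, so $x_m$ is a weighted sum of independent signs. Its last $N$ terms give $\EE x_m^2\geq N\ba^2(1-4N\ba)\geq c\ba$. By Khintchine's inequality, $\EE e_m\geq c\sqrt{\ba}$. Now apply \eqref{readout}.

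\subsubsection{The Case $\ba\leq R^2$}
Use the objective \eqref{hinge}, with $M_k=0$ and the subgradient that appears in \eqref{push}. Take $\varphi$ and $\zeta_k$ from Lemma \ref{lem:angles}. By \eqref{small}, the conditions $R\leq1$, $r\leq R/10$ and $\ba\leq R$ hold for large $T$.

For part (b), we first check the variance condition of Lemma \ref{lem:angles}. We have $\EE v_{k+1}^2=(1-\beta_k)^2\EE v_k^2+\beta_k^2$, and there are two possibilities.
\begin{itemize}
\item If $k\beta_k\geq1$ eventually, then $\beta_{k+1}\geq\beta_kk/(k+1)\geq(1-\beta_k)\beta_k$ eventually. Induction gives $\EE v_k^2=\OO(\beta_k)$, which is $\OO(R^2)$ on $[T/2,T]$.
\item Otherwise $\beta_k<1/k$ for all $k\geq1$, so $\EE v_T^2\geq\EE v_m^2/5$ for $T/2\leq m\leq T$ and large $T$. Then either $\EE v_T^2\geq R^2$, which already gives the required bound, or $\EE v_m^2\leq5R^2$ for all such $m$.
\end{itemize}

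Fix $m$ as in \eqref{readout}. Let $\xi_k$ solve \eqref{push} from $\xi_m=R\,w(\varphi_m)$. By Lemmas \ref{lem:ratchet} and \ref{lem:angles}, $\|\xi_{m+N}\|\geq3R/2$ with probability $1-o(1)$.

The true iterate $x_k$ solves the same recursion with the same angles. The subdifferential is monotone, and the subgradients at $x_k$ and $\xi_k$ differ by at most $4R+\sigma=o(1)$. Hence
$$\|x_{m+N}-\xi_{m+N}\|^2\leq\|x_m-\xi_m\|^2+4N\ba^2(4R+\sigma)^2\leq\|x_m-\xi_m\|^2+o(R^2).$$
By the triangle inequality,
$$\|x_m\|+\|x_{m+N}\|\geq\|\xi_{m+N}\|-\|\xi_m\|-o(R).$$
Since $e_k\geq\|x_k\|-r$ and $r=o(R)$, we get $\EE[e_m+e_{m+N}]\geq R/4$ for large $T$. By \eqref{readout}, the error is at least $cR^2$.

\subsubsection{The Exponents}
The first inequality in each part now follows from \eqref{R}, using $\log(1/\nu)=\OO(\log T)$. For the second inequality, recall that $\ba\nu=\bb^2\geq\beta_1^2/T^2$. The weighted AM--GM inequality gives
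$$\ba+\nu^{4/5}\geq(\ba\nu)^{4/9}=\bb^{8/9},\qquad
\ba+\frac{\nu^{6/7}}{(\log T)^{2/7}}\geq\frac{(\ba\nu)^{6/13}}{(\log T)^{2/13}}=\frac{\bb^{12/13}}{(\log T)^{2/13}}.$$
This proves both parts. \qed

\subsection{Proof for Theorem \ref{thm:avg}}
Lemma \ref{lem:slow} uses nothing about the faster iteration except $x_k\in\XX$, so it remains valid under \eqref{iter-avg}. Let
$$W_k=\EE\|x_k-x^*(z_k)\|^2,\qquad P_k=\EE\|y_k-z_k\|^2,\qquad\gamma_k=\beta_k/\alpha_k.$$
Then $E_k\leq2W_k+2L^2P_k$.

For large $k$, strong convexity gives $\EE\|x_{k+1}-x^*(z_k)\|^2\leq(1-\lambda\alpha_k)W_k+C\alpha_k^2$. The target moves by $\|x^*(z_{k+1})-x^*(z_k)\|\leq L\alpha_k\|y_k-z_k\|$. Also,
$$y_{k+1}-z_{k+1}=(1-\alpha_k)(y_k-z_k)+\beta_k\big(g(x_k,y_k)-y_k+M'_{k+1}\big).$$
Applying Young's inequality to each of the two recursions,
\begin{align*}
W_{k+1}&\leq(1-\lambda\alpha_k/2)W_k+C\alpha_kP_k+C\alpha_k^2,\\
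P_{k+1}&\leq(1-\alpha_k)P_k+C\alpha_k\gamma_k^2(E_k+V_k)+C\beta_k^2.
\end{align*}
Let $S_k=W_k+C''P_k$, with $C''$ a sufficiently large constant. Then $E_k\leq CS_k$. For some $c>0$ depending only on $\lambda,\mu,L$,
$$S_{k+1}\leq(1-2c\alpha_k)S_k+C\alpha_k\gamma_k^2(S_k+V_k)+C\alpha_k^2.$$

Suppose $S_k\leq A_0\alpha_k$ and $V_k\leq C_*A_0\alpha_k$. As in the proof for Theorem \ref{thm:upper}, Lemma \ref{lem:slow} gives $V_{k+1}\leq C_*A_0\alpha_{k+1}$ for a suitable constant $C_*$. Decrease $C_1$ if necessary, and take $A_0$ large, so that
$$C_1\leq c\qquad\text{and}\qquad C\big(C_1^2(1+C_*)+1/A_0\big)\leq c.$$
For large $k$ we have $\gamma_k\leq C_1$, and hence $c\alpha_k\geq\beta_k\geq1/(k+K)$. It follows that
$$S_{k+1}\leq(1-c\alpha_k)A_0\alpha_k\leq A_0\alpha_{k+1}.$$
Increasing $A_0$ covers the initial times, which completes the induction. \qed

\end{document}
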